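\documentclass[preprint,amsmath,amssymb]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bz}{{\bf z}}
\newcommand{\be}{{\bf e}}

\begin{document}

\title{No one-hidden-layer neural network of finite length can represent a multivariable Gaussian, but two parameters suffice for every analytic function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a continuum one-hidden-layer neural network with the rectified linear unit (ReLU) activation function, the hidden units form a family indexed by real parameters.
Inoue, Futamura and Ninomiya argued that $xy$ cannot be represented when the only parameter is the bias.
We determine how many parameters are needed for functions of $m\ge2$ variables.
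No one-parameter family of finite length represents a nonzero finite linear combination of Gaussians on any open set.
In contrast, for every $m$, each function analytic near a compact convex set is represented there by a $C^\infty$ family with two parameters, and also by a one-parameter family that is H\"older continuous with every exponent below one.
If the family must be analytic, or if the targets are only $C^\infty$, exactly $m$ parameters are needed.
\end{abstract}

\maketitle

\section*{Introduction}

Function approximation is one of the basic uses of artificial neural networks.
One hidden layer is enough to approximate any continuous function on a compact set~\cite{Cy,P}, although the number of units can be very large~\cite{ES}.
To see what so many units do, it is helpful to replace their sum by an integral and to ask for an exact representation.

For a function of one variable, the ReLU units of such a representation can be lined up by their biases, and the output weight is the second derivative of the function.
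Inoue, Futamura and Ninomiya asked whether a single line of units also works for several variables.
They outlined a proof that it fails for $xy$ on a square with a corner at the origin~\cite{IFN}.
That example depends on the position of the square and on the use of the bias as the parameter.
It leaves open whether a freely chosen curve of units, or a surface of units, can represent every regular function.

Here we answer these questions with matching necessary and sufficient conditions.
A curve of finite length fails on every open set already for a Gaussian.
One might then expect that $m$ variables require $m$ parameters.
This is true for $C^\infty$ targets, but for analytic targets two parameters suffice in every dimension.

\section*{Materials and methods}

Throughout, $m\ge2$ and $\phi(t)=\max\{t,0\}$, and open sets are nonempty.
The network of~\cite{IFN} is
\begin{equation}
\label{eq:old}
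-\zeta_0+\sum_{j=1}^Jb_j\phi({\bf c}_j\cdot\bx)+\int_0^Lb(\xi)\phi(\ba(\xi)\cdot\bx-\xi)d\xi,\qquad \bx\in\R^m .
\end{equation}
We study the \emph{$k$-parameter network}
\begin{equation}
\label{eq:net}
A(\bx)+\sum_{j=1}^Jb_j\phi({\bf c}_j\cdot\bx-\theta_j)+\int_{[0,1]^k}b(\xi)\phi(\ba(\xi)\cdot\bx-\theta(\xi))d\xi ,
\end{equation}
where $A$ is affine, $b$ is integrable, and the \emph{weight map} $w=(\ba,\theta):[0,1]^k\to\R^{m+1}\setminus\{0\}$ is continuous.
Zeros of $w$ are excluded because a unit depends on $w$ essentially through $w/|w|$, and the regularity of $w$ does not control this quotient near a zero.
Our negative results hold on every ball, so they still cover Eq~(\ref{eq:old}) with $\ba\in C^1$ and $\ba(0)=0$.
Indeed, on a closed ball avoiding $\{\ba'(0)\cdot\bx=1\}$, the units with small $\xi$ are then affine and can be moved into $A$.

A wider class of integral representations uses measures.
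Let $Z=S^{m-1}\times\R$, and associate with $(\ba,\theta)\in Z$ the hyperplane $\{\ba\cdot\bx=\theta\}$.
We say that a compactly supported finite signed measure $\mu$ on $Z$ \emph{represents} $f$ on an open set $U$ if $f$ differs on $U$ by an affine function from
\begin{equation}
\label{eq:mu}
N_\mu(\bx)=\int_Z\phi(\ba\cdot\bx-\theta)d\mu(\ba,\theta).
\end{equation}
Equation~(\ref{eq:net}) is of this kind on every ball $U$.
To see this, let $X$ be the compact set of those $\xi$ for which $\ba(\xi)\cdot\bx-\theta(\xi)$ has a zero in $\overline U$.
The units with $\xi\notin X$ are affine on $U$, and $\ba\ne0$ on $X$.
We thus obtain a measure with
\begin{equation}
\label{eq:supp}
\operatorname{supp}\mu\subset (w/|\ba|)(X)\cup(\text{a finite set}).
\end{equation}
This set has Hausdorff dimension at most $k/\alpha$ if $w$ is $\alpha$-H\"older.
It has finite length (one-dimensional Hausdorff measure) if $k=1$ and $w$ has bounded variation.

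Integral representations over the whole parameter space were obtained by Ito~\cite{I}, Murata~\cite{M}, and, for the ReLU function, by Sonoda and Murata~\cite{SM}, Petrosyan et al.~\cite{PDW} and Lee~\cite{Lee}.
Ongie et al.\ characterized the functions representable on all of $\R^m$ by a finite measure~\cite{OWSS}.
E and Wojtowytsch~\cite{EW} and McCarty~\cite{Mc} found obstructions for nonsmooth targets.
These results do not tell how small the set of units can be for a smooth target on a bounded domain, where $\mu$ is far from unique.
For approximation, it is known that the ridge functions $g(\ba\cdot\bx)$ with $\ba\in\Omega$ span a dense subspace of $C(\R^m)$ exactly when no nonzero homogeneous polynomial vanishes on $\Omega$~\cite{LP}.
Exact representation requires quantitative information.

We first recall why $m$ parameters always suffice.
As in the one-variable construction of~\cite{IFN}, every $g\in C_c^\infty(-R,R)$ satisfies
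\begin{equation}
\label{eq:one}
g(t)=\int_{-R}^Rg''(\theta)\phi(t-\theta)d\theta .
\end{equation}
Let $f$ be $C^\infty$ near a compact set $K$; we may assume that $f\in C_c^\infty(\R^m)$.
Fourier inversion in polar coordinates gives $f(\bx)=\int_{S^{m-1}}g_\ba(\ba\cdot\bx)d\ba$ with $g_\ba(t)$ smooth in $(\ba,t)$.
We cut off $g_\ba$ for large $|t|$, apply Eq~(\ref{eq:one}), and write $\ba$ in spherical coordinates.
The result can be composed with a measure-preserving Peano curve $[0,1]\to[0,1]^m$ of H\"older exponent $1/m$~\cite{Mi}.
This gives the following form of the known representation.

\begin{lemma}
\label{lem:full}
A function that is $C^\infty$ near a compact set $K$ equals on $K$ an $m$-parameter network with analytic $w$, and also a one-parameter network with $(1/m)$-H\"older $w$.
\end{lemma}

Next, we pass a curve through a thin set.
Traversing a tree of cubes is a standard way to build H\"older curves (see~\cite{BNV}); we also need to control the time spent at each place.
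We write $\dim$ for the upper box dimension.
Let $E\subset[0,1)^d$ be compact and let $\lambda$ be a finite positive measure on $E$.
Let $\mathcal D_j$ consist of the half-open dyadic cubes of side $2^{-j}$ that meet $E$, and put $t_j=1/(j^2\#\mathcal D_j)$ for $j\ge1$.
For $Q\in\mathcal D_j$, let $z_Q$ be its lowest corner and set
\[
T(Q)=\lambda(Q)+\sum_{i>j}2t_i\,\#\{Q'\in\mathcal D_i:Q'\subset Q\}.
\]
This number is finite, and it is the sum of $T(Q')+2t_{j+1}$ over the children $Q'\in\mathcal D_{j+1}$ of $Q$.
We can therefore assign to each $Q$ a closed interval $I_Q$ of length $T(Q)$ that is tiled by the intervals $I_{Q'}$ of its children, each flanked by two margins of length $t_{j+1}$.

For $Q\in\mathcal D_j$ with parent $Q^*$, let $\gamma_j=z_Q-z_{Q^*}$ on $I_Q$.
Let $\gamma_j$ fall to zero across the two margins by a rescaled fixed $C^\infty$ step function, and let it vanish outside all these intervals and margins.
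For every $\alpha>0$,
\[
\|\gamma_j\|_{C^\alpha}\le C_\alpha2^{-j}t_j^{-\alpha}=C_\alpha2^{-j}(j^2\#\mathcal D_j)^\alpha .
\]
Hence $\gamma=\sum_{j\ge1}\gamma_j$ is of class $C^\alpha$ whenever $\alpha\dim E<1$.
The intervals $I_Q$, $Q\in\mathcal D_j$, are disjoint, their lengths are at least $\lambda(Q)$, and $|\gamma-z_Q|\le C2^{-j}$ on $I_Q$.
Letting $j\to\infty$, we get $\int h(\gamma(\xi))d\xi\ge\int h\,d\lambda$ for every continuous $h\ge0$.
For $z\in E$, the intervals $I_Q$ with $Q\ni z$ shrink to an interval of length $\lambda(\{z\})$, on which $\gamma=z$.
Rescaling time and space yields the next statement.

\begin{lemma}
\label{lem:curve}
Let $\lambda$ be a finite positive measure on a compact set $E\subset\R^d$.
There are $c>0$ and a curve $\gamma:[0,1]\to\R^d$, of class $C^\alpha$ whenever $\alpha\dim E<1$, such that the image of Lebesgue measure under $\gamma$ is at least $c\lambda$, and $\gamma$ equals each $z\in E$ on an interval of length $c\lambda(\{z\})$.
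In particular, $\gamma$ is $C^\infty$ if $\dim E=0$.
\end{lemma}

Sets of dimension zero can still carry good interpolation nodes.
Let $Y^0\subset[0,1]$ be the symmetric Cantor set whose $j$th stage has $2^j$ intervals of length $3^{-j^2}$.
Then $\dim Y^0=0$.
The gaps created at stage $j$ have length at least $3^{-j^2}$, so the natural probability measure on $Y^0$ has logarithmic energy at most $\sum_j2^{-j}j^2\log3<\infty$.
Thus $Y^0$ has positive capacity.
Let $G(s)=\int\log|s-t|\,d\mu_{\rm eq}(t)-\log\operatorname{cap}Y^0$, where $\mu_{\rm eq}$ is the equilibrium measure.
This function is upper semicontinuous, and by Frostman's theorem it is nonnegative and vanishes at some point of $Y^0$.
The Bernstein--Walsh inequality states that $|P(s)|\le e^{nG(s)}\max_{Y^0}|P|$ if $\deg P\le n$ (see~\cite{Ra} for both results).

Given $\delta>0$, we therefore have $G<\delta$ on an open interval $J^0\subset(-1,2)$.
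Choose $n+1$ points of $Y^0$ that maximize the modulus of the Vandermonde determinant.
Their Lagrange polynomials are bounded by $1$ on $Y^0$, and hence by $e^{\delta n}$ on $J^0$.
Given $\eta,B>0$, scale the pair $(Y^0,J^0)$ by $\eta/2$ and take finitely many translates such that the copies of $J^0$ cover $[-B,B]$.
Since $Y^0$ is nowhere dense, a small shift ensures that no copy of $Y^0$ contains $0$.
For each $s\in[-B,B]$ we interpolate with the first copy whose interval contains $s$, and obtain the following.

\begin{lemma}
\label{lem:interp}
For any $\delta,\eta,B>0$ there are a compact set $Y\subset\R\setminus\{0\}$ with $\dim Y=0$, subsets $Y_n\subset Y$ with $\#Y_n\le C(n+1)$, and Borel functions $L_{n,\sigma}$ on $[-B,B]$ such that
\[
P(s)=\sum_{\sigma\in Y_n}L_{n,\sigma}(s)P(\sigma)\qquad(\deg P\le n),
\]
$|L_{n,\sigma}|\le e^{\delta n}$, and $L_{n,\sigma}(s)=0$ if $|s-\sigma|>\eta$.
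\end{lemma}

The last tool is an identity for integrals along chords.
We label a line in the $(\tau,y)$-plane by its heights $u$ at $\tau=0$ and $v$ at $\tau=1$.
Let $\nu$ be a finite signed measure on $\R^2$ with finite first moments, and put
\begin{equation}
\label{eq:F}
F(\tau,y)=\int\phi\big(y-(1-\tau)u-\tau v\big)d\nu(u,v).
\end{equation}
Assume that $\partial_y^3F$ exists and is continuous on $[0,1]\times\Delta$, where $\Delta$ is a bounded open interval.
For $p,q\in\Delta$, define
\[
I(p,q)=\int_0^1(\partial_y^3F)\big(\tau,(1-\tau)p+\tau q\big)d\tau .
\]
Let $\psi_\varepsilon$ be a standard even mollifier, let $\nu_\varepsilon$ be the convolution of $\nu$ with $\psi_\varepsilon(u)\psi_\varepsilon(v)$, and define $F_\varepsilon$ and $I_\varepsilon$ from $\nu_\varepsilon$.
As $F_\varepsilon(\tau,\cdot)$ is an average of small translates of $F(\tau,\cdot)$, we have $I_\varepsilon\to I$ pointwise.
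The function $\partial_y^2F_\varepsilon(\tau,\cdot)$ is the density of the image of $\nu_\varepsilon$ under $(u,v)\mapsto(1-\tau)u+\tau v$, and the Fourier transform $\hat\nu_\varepsilon$ decreases rapidly.
The substitution $(\omega_1,\omega_2)=((1-\tau)\omega,\tau\omega)$, whose Jacobian is $|\omega|$, gives
\begin{align}
I_\varepsilon(p,q)
&=\frac1{2\pi}\int_0^1\!\!\int_\R i\omega\,e^{i\omega((1-\tau)p+\tau q)}\hat\nu_\varepsilon((1-\tau)\omega,\tau\omega)\,d\omega\,d\tau\nonumber\\
&=\frac i{4\pi}\int_{\R^2}(\operatorname{sgn}\omega_1+\operatorname{sgn}\omega_2)e^{i(\omega_1p+\omega_2q)}\hat\nu_\varepsilon(\omega_1,\omega_2)\,d\omega_1d\omega_2\nonumber\\
&={\rm p.v.}\!\int\frac{\nu_\varepsilon(p,v)}{v-q}dv+{\rm p.v.}\!\int\frac{\nu_\varepsilon(u,q)}{u-p}du .
\label{eq:hilbert}
\end{align}

We now pass to the limit in the first term.
Suppose that $\nu$ is concentrated on a Borel set $E'$, and write $E'_p=\{v:(p,v)\in E'\}$.
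Disintegration gives finite signed measures $\nu_p$, concentrated on $E'_p$ for Lebesgue almost every $p$, with the following property.
For bounded Borel $\chi$, the absolutely continuous part of the first marginal of $\chi(v)\nu$ has density $\int\chi\,d\nu_p$, and likewise for $|\nu|$ and $|\nu_p|$.
Let $\mathcal C$ be the separable space $C_0(\R)+\text{constants}$.
We apply the differentiation theorem for measures to $\chi=1$ and to a countable dense subset of $\mathcal C$, and we note that $\chi*\psi_\varepsilon\to\chi$ uniformly.
It follows that, for almost every $p$ and all $\chi\in\mathcal C$,
\begin{equation}
\label{eq:slice}
\int\chi(v)\nu_\varepsilon(p,v)dv\to\int\chi\,d\nu_p,\qquad
\limsup_{\varepsilon\to0}\int|\chi(v)\nu_\varepsilon(p,v)|dv\le\int|\chi|\,d|\nu_p| .
\end{equation}
Take such a $p$ for which $E'_p$ is finite, and a smooth cutoff $\chi$ equal to $1$ on $E'_p$ whose support has arbitrarily small measure.
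By Eq~(\ref{eq:slice}), $(1-\chi)\nu_\varepsilon(p,\cdot)\to0$ in $L^1$.
Its Hilbert transform tends to zero in measure, since that transform is of weak type $(1,1)$~\cite{St}.
For $q\notin\operatorname{supp}\chi$, Eq~(\ref{eq:slice}) also applies to the function $\chi(v)/(v-q)$.
Hence the first term of Eq~(\ref{eq:hilbert}) converges in measure, as a function of $q$, to $\int(v-q)^{-1}d\nu_p(v)$.
By dominated convergence, it also converges in measure jointly in $(p,q)\in\Delta^2$, with $p$ restricted as above.
The second term is treated symmetrically, and we have proved the following.

\begin{lemma}
\label{lem:chord}
In this setting, let $X_0,X_1\subset\Delta$ be measurable.
Suppose that $E'$ has at most $N$ points on each line $u=p\in X_0$ and on each line $v=q\in X_1$.
Then, for almost every $(p,q)\in X_0\times X_1$,
\begin{equation}
\label{eq:chord}
I(p,q)=\sum_{l=1}^N\frac{c_l(p)}{v_l(p)-q}+\sum_{l=1}^N\frac{d_l(q)}{u_l(q)-p},
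\end{equation}
where the real numbers $c_l,v_l$ depend only on $p$, and $d_l,u_l$ only on $q$.
\end{lemma}

\section*{Results and Discussion}

Let $K\subset\R^m$ be a compact convex set with nonempty interior, such as $[0,L]^m$.
Table~\ref{tab} gives the exact conditions under which every target of a given class equals a network~(\ref{eq:net}) on $K$.
Sufficiency follows from Lemma~\ref{lem:full} and Theorem~\ref{th:two}, since extra parameters can be left unused.
Necessity follows from Theorems~\ref{th:gauss}, \ref{th:analytic} and~\ref{th:smooth}.

\begin{table}[h]
\caption{{\bf Necessary and sufficient conditions for representing all targets on $K$.}}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lcc}
Weight map $w$ & Targets analytic near $K$ & Targets $C^\infty$ near $K$\\
\hline
Analytic & $k\ge m$ & $k\ge m$\\
$C^\infty$, or Lipschitz & $k\ge2$ & $k\ge m$\\
$\alpha$-H\"older ($0<\alpha\le1$), with $k=1$ & $\alpha<1$ & $\alpha\le1/m$\\
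\end{tabular}
\end{ruledtabular}
\end{table}

We begin with one parameter, where the example $xy$ has to be replaced.
The argument in~\cite{IFN} uses that $\xi-\ba(\xi)\cdot\bx$ increases with $\xi$, so that each point lies on at most one hyperplane of the family.
For $\ba\in C^1$ this holds near the origin, but it can fail elsewhere.
In fact, $xy=\frac14(x+y)^2-\frac14(x-y)^2$ has the form~(\ref{eq:old}) near $(3,1)$.
One takes $\ba=(1,1)$ and $b=\frac12$ on $[\frac72,\frac92]$, $\ba=(1,-1)$ and $b=-\frac12$ on $[\frac32,\frac52]$, and $b=0$ elsewhere.
More generally, every polynomial is a finite sum of ridge functions, so by Eq~(\ref{eq:one}) it equals on $K$ a one-parameter network with $C^\infty$ weight map.

By a Gaussian we mean $e^{Q(\bx)}$, where $Q$ is a real quadratic polynomial with negative definite quadratic part.

\begin{theorem}
\label{th:gauss}
Let $f$ be $e^{x_1x_2}$ or a nonzero finite real linear combination of Gaussians.
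Suppose that $\mu$ represents $f$ on an open set $U$ and is concentrated on a Borel set $E\subset Z$.
Then almost every point of $U$ lies on infinitely many hyperplanes of $E$, and $E$ has infinite length.
In particular, no one-parameter network whose weight map has bounded variation equals $f$ on any open set.
\end{theorem}

\begin{proof}
By inner regularity, we may assume that $E$ is bounded and $\sigma$-compact.
The number of elements of $E$ whose hyperplanes contain $\bx$ is then a Borel function of $\bx$.
Suppose that it is at most $N$ on a Borel set $H\subset U$ of positive measure.
We reach a contradiction in three steps.

(i) \emph{Reduction to a plane.}
By Fubini's theorem, we can fix $x_3,\dots,x_m$ so that $f$ does not vanish identically in $(x,y)=(x_1,x_2)$, and so that $H$ has positive area in an open rectangle $\Delta'\times\Delta$ contained in the slice of $U$.
The restricted function, still denoted by $f$, is $e^{xy}$ or a nonzero combination of Gaussians.
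Put
\[
I(x,p;x',q)=\int_0^1(\partial_y^3f)\big((1-\tau)(x,p)+\tau(x',q)\big)d\tau ,
\]
which is real analytic on $\R^4$.
The set $D$ of those $x\in\Delta'$ for which $H_x=\{y\in\Delta:(x,y)\in H\}$ has positive measure is itself of positive measure.

Fix $x<x'$ in $D$ and write the abscissa as $(1-\tau)x+\tau x'$.
Units with $a_2=0$ do not depend on $y$.
For the other units, $\ba\cdot\bx-\theta=a_2(y-(1-\tau)u-\tau v)$, where $a_2u$ and $a_2v$ are bounded.
Let $\nu$ and $E'$ be the images of $|a_2|\mu$ and $E\cap\{a_2\ne0\}$ in the $(u,v)$-plane.
Then $\nu$ has finite first moments and $E'$ is $\sigma$-compact.
Since $\phi(-t)=\phi(t)-t$, the function $f$ differs from Eq~(\ref{eq:F}) by a function that is affine in $y$.
A hyperplane has $u=p$ exactly when it contains $(x,p)$, and $v=q$ exactly when it contains $(x',q)$.
Thus Lemma~\ref{lem:chord} applies to $I(x,p;x',q)$ with $X_0=H_x$ and $X_1=H_{x'}$.

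(ii) \emph{An algebraic relation.}
Let $n=4N+1$, ${\bf p}=(p_1,\dots,p_n)$ and ${\bf q}=(q_1,\dots,q_n)$.
The $n^2$ rational functions
\[
z_{ij}=\sum_{l=1}^N\frac{c_{il}}{v_{il}-q_j}+\sum_{l=1}^N\frac{d_{jl}}{u_{jl}-p_i}
\]
involve only $4nN<n^2$ indeterminates over the field $\R({\bf p},{\bf q})$.
Hence they satisfy a relation $\sum_\beta\Phi_\beta({\bf p},{\bf q})\prod_{i,j}z_{ij}^{\beta_{ij}}=0$, where $\beta$ runs over a nonempty finite set of multi-indices and the $\Phi_\beta$ are nonzero polynomials.
This relation depends only on $N$.
By Eq~(\ref{eq:chord}),
\begin{equation}
\label{eq:rel}
\sum_\beta\Phi_\beta({\bf p},{\bf q})\prod_{i,j}I(x,p_i;x',q_j)^{\beta_{ij}}=0
\end{equation}
for all $x<x'$ in $D$ and almost all $({\bf p},{\bf q})\in H_x^n\times H_{x'}^n$.
The left side is real analytic and vanishes on a set of positive measure.
Therefore Eq~(\ref{eq:rel}) holds on all of $\R^{2+2n}$.

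(iii) \emph{Behavior at infinity.}
In the Gaussian case, write $f=\sum_lC_le^{\kappa_l+\ell_l}$ with $C_l\ne0$, quadratic forms $\kappa_l$, linear forms $\ell_l$, and distinct pairs $(\kappa_l,\ell_l)$.
Choose $\be\in\R^2$ at which distinct $\kappa_l$ take distinct values, distinct $\ell_l$ take distinct values, and no $\partial_y\kappa_l$ vanishes.
Let $(\kappa,\ell)$ be the pair whose value at $\be$ is lexicographically largest, and let $C$ be its coefficient.
Uniformly for $\bz$ in a small disk $V$ centered at $\be$,
\begin{equation}
\label{eq:asym}
(\partial_y^3f)(t\bz)=C\,\big(t\,\partial_y\kappa(\bz)\big)^3e^{t^2\kappa(\bz)+t\ell(\bz)}(1+o(1))\qquad(t\to\infty),
\end{equation}
and $\partial_y\kappa$ is bounded away from zero on $V$.
For $f=e^{xy}$ the same holds with $\kappa=xy$, $\ell=0$ and $\be=(1,1)$.

In both cases, the restriction of $\kappa$ to the tangent line of its level curve at $\be$ is strictly concave, with its maximum at $\be$.
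Take a segment of this line in $V$ with midpoint $\be$.
If $(x,p)$ and $(x',q)$ are close to its two endpoints, $\kappa$ attains its maximum over the chord between them at an interior point.
Completing the square shows that this maximum is
\[
\Lambda(x,p;x',q)=\frac{(\det\kappa)(xq-x'p)^2}{\kappa(x'-x,q-p)},
\]
where $\det\kappa\ne0$ is the determinant of the symmetric matrix of $\kappa$.
For large $t$, the expression in Eq~(\ref{eq:asym}) has constant sign on the chord.
Consequently
\begin{equation}
\label{eq:laplace}
t^{-2}\log|I(tx,tp;tx',tq)|\to\Lambda(x,p;x',q).
\end{equation}

The rational function $\partial_p\partial_q\Lambda$ is not zero.
Indeed, $\Lambda(0,p;1,q)=(\det\kappa)p^2/\kappa(1,q-p)$, and its $q$-derivative vanishes at $p=0$ but not identically.
Applying $\partial_{p_i}\partial_{q_j}$ to a linear relation, we see that the $n^2$ functions $\Lambda_{ij}=\Lambda(x,p_i;x',q_j)$ are linearly independent.
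Thus, in the open set where Eq~(\ref{eq:laplace}) holds for all $n^2$ chords, we can choose $(x,x',{\bf p},{\bf q})$ so that the finitely many numbers $\sum_{i,j}\beta_{ij}\Lambda_{ij}$ are distinct and no $\Phi_\beta({\bf p},{\bf q})$ vanishes.
Evaluate Eq~(\ref{eq:rel}) at $t$ times this point.
Each $\Phi_\beta(t{\bf p},t{\bf q})$ is a nonzero polynomial in $t$, so the term indexed by $\beta$ has modulus $\exp(t^2\sum\beta_{ij}\Lambda_{ij}+o(t^2))$.
One term dominates the sum of the others, which contradicts Eq~(\ref{eq:rel}).

Finally, suppose that $E$ has finite length, and cover it by the sets $E_i=E\cap\{|a_i|\ge m^{-1/2}\}$.
The point where a hyperplane of $E_i$ meets a fixed line parallel to the $i$th axis is a Lipschitz function on $E_i$.
Almost every fiber of a real Lipschitz function on a set of finite length is finite~\cite[Theorem~7.7]{Ma}.
By Fubini's theorem, almost every point lies on only finitely many hyperplanes of each $E_i$.
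This contradicts the first assertion.
The statement about networks follows from Eq~(\ref{eq:supp}).
\end{proof}

Theorem~\ref{th:gauss} covers the sum of two Gaussians that is fitted numerically in Fig~4 of~\cite{IFN}.
Sums over the finitely many members of a family of lines through a point are classical in connection with Abel's theorem and its converse~\cite{G}.
Lemma~\ref{lem:chord} allows us to treat them without any regularity of the family.

Next, we show that the obstruction disappears as soon as the condition of finite length is slightly relaxed.
A related phenomenon is the existence of smooth curves that are not pluripolar, found by Diederich and Forn\ae ss~\cite{DF}; it suggested the use of Lemmas~\ref{lem:curve} and~\ref{lem:interp} together.
Let $K_\rho$ be the open $\rho$-neighborhood of $K$ in $\mathbb C^m$.

\begin{theorem}
\label{th:two}
For every $\rho>0$ there are a $C^\infty$ map $w_2:[0,1]^2\to Z$ and a map $w_1:[0,1]\to Z$ that is $\alpha$-H\"older for all $\alpha<1$, with the following property.
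For $k=1,2$ and $(\ba,\theta)=w_k$, every $f$ that is holomorphic in $K_\rho$ and real on $K$ can be written as
\[
f(\bx)=\int_{[0,1]^k}b(\xi)\phi(\ba(\xi)\cdot\bx-\theta(\xi))d\xi\qquad(\bx\in K).
\]
The function $b$ is $C^\infty$ for $k=2$ and bounded for $k=1$.
\end{theorem}

In particular, one fixed hidden layer serves for all entire functions.

\begin{proof}
(i) \emph{Expansion in Chebyshev ridge functions.}
Take a convex domain $D\supset K$ in $\mathbb C^m$ with smooth boundary, $\overline D\subset K_\rho$, and outer unit normal ${\bf n}$.
The Cauchy--Fantappi\`e formula for convex domains~\cite[Ch.~IV, \S3]{Rg} provides a finite complex measure $\omega$ on $\partial D$, independent of $f$, such that
\[
f(\bx)=\int_{\partial D}\frac{f(\zeta)\,d\omega(\zeta)}{W_\zeta(\bx)^m},\qquad W_\zeta(\bx)=\sum_{i=1}^m\overline{n_i(\zeta)}(\zeta_i-x_i).
\]
Let $d=\operatorname{dist}(K,\partial D)$ and $M=\operatorname{diam}D$.
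On $K$ we have $|W_\zeta|\le M$ and, by convexity, $\operatorname{Re}W_\zeta\ge d$.
Hence $|1-dM^{-2}W_\zeta|^2\le1-d^2M^{-2}$.
Choose $r<1$ and $\eta_0\in(0,\frac12)$ with $(1-d^2M^{-2})^{1/2}\le r(1-2\eta_0)$.
The complex affine function $\ell_\zeta=(1-dM^{-2}W_\zeta)/r$ then satisfies $|\ell_\zeta|\le1-2\eta_0$ on $K$, and
\[
W_\zeta^{-m}=(dM^{-2})^m\sum_{n\ge0}\binom{n+m-1}{n}r^n\ell_\zeta^n .
\]
The Chebyshev polynomial $T_n$ has leading coefficient $2^{n-1}$ for $n\ge1$.
Extracting one Fourier coefficient gives
\[
z^n=\frac1\pi\int_0^{2\pi}e^{in\vartheta}\,T_n\big(\operatorname{Re}(e^{-i\vartheta}z)\big)d\vartheta\qquad(z\in\mathbb C,\ n\ge1),
\]
and the same holds for $n=0$ with $2\pi$ in place of $\pi$ in the denominator.
We substitute $z=\ell_\zeta(\bx)$, write $\operatorname{Re}(e^{-i\vartheta}\ell_\zeta(\bx))=\bs\cdot\bx+c$, and take real parts.
This yields signed measures $\nu_n$ with
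\begin{equation}
\label{eq:cheb}
f(\bx)=\sum_{n\ge0}\int T_n(\bs\cdot\bx+c)\,d\nu_n(\bs,c)\quad(\bx\in K),\qquad\|\nu_n\|\le C_f(n+1)^mr^n .
\end{equation}
On their supports, $|\bs\cdot\bx+c|\le1-2\eta_0$ for $\bx\in K$, and $|\bs|,|c|\le B$ with $B$ independent of $f$ and $n$.

(ii) \emph{Moving the directions into a thin set.}
Apply Lemma~\ref{lem:interp} with $\eta=\eta_0/\max_K\sum_i|x_i|$ and with $\delta$ so small that $re^{m\delta}<1$.
The function $T_n(\bs\cdot\bx+c)$ has degree at most $n$ in each $s_i$.
Therefore
\[
T_n(\bs\cdot\bx+c)=\sum_{\sigma\in Y_n^m}\prod_{i=1}^mL_{n,\sigma_i}(s_i)\;T_n(\sigma\cdot\bx+c).
\]
In every term with nonzero coefficient, $|\sigma\cdot\bx+c|\le1-\eta_0$ on $K$.
Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-1+\eta_0,1-\eta_0]$, and put
\[
g_{n,\sigma}(t)=\int\prod_{i=1}^mL_{n,\sigma_i}(s_i)\;(\chi T_n)(|\sigma|t+c)\,d\nu_n(\bs,c).
\]
By Eq~(\ref{eq:cheb}), $f(\bx)=\sum_{n,\sigma}g_{n,\sigma}(\sigma\cdot\bx/|\sigma|)$ on $K$.
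Since $|\sigma|$ is bounded away from $0$ on $Y^m$, all $g_{n,\sigma}$ are supported in a fixed interval $(-R,R)$.
Markov's inequality $\max_{[-1,1]}|T_n^{(l)}|\le n^{2l}$ gives
\[
\|g_{n,\sigma}\|_{C^l}\le C_{f,l}(n+1)^{m+2l}(re^{m\delta})^n\qquad(l=0,1,\dots).
\]
We number the pairs $(n,\sigma)$ by $j=1,2,\dots$ in order of increasing $n$, so that $j\le C(n+1)^{m+1}$.
Then
\begin{equation}
\label{eq:ridge}
f(\bx)=\sum_{j\ge1}g_j(\ba_j\cdot\bx)\quad(\bx\in K),\qquad\|g_j\|_{C^l}=O(j^{-s})\ \text{ for all }l,s.
\end{equation}
The directions $\ba_j$ do not depend on $f$.
They lie in the compact set $\Omega=\{\sigma/|\sigma|:\sigma\in Y^m\}$, and $\dim\Omega=0$.

(iii) \emph{Parametrization.}
Stereographic projection from a point of $S^{m-1}\setminus\Omega$ allows us to use Lemma~\ref{lem:curve} on $S^{m-1}$ and on $Z$.
First take $E=\Omega$ and $\lambda=\sum_jj^{-2}\delta_{\ba_j}$.
We get a $C^\infty$ curve $\ba$ on the sphere that equals $\ba_j$ on an interval $I_j$ of length $cj^{-2}$.
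Choose $h_j\in C_c^\infty(I_j)$ with integral $1$ and $\|h_j\|_{C^l}\le C_lj^{2l+2}$, and set
\[
\theta(\xi_2)=R(2\xi_2-1),\qquad w_2(\xi)=(\ba(\xi_1),\theta(\xi_2)),\qquad b(\xi)=2R\sum_jh_j(\xi_1)g_j''(\theta(\xi_2)).
\]
The series converges in every $C^l$ by Eq~(\ref{eq:ridge}), and Eq~(\ref{eq:one}) gives the claim for $k=2$.

Now take $E=\Omega\times[-R,R]$, for which $\dim E=1$, and $\lambda=\sum_jj^{-2}\delta_{\ba_j}\otimes d\theta$.
Let $w_1$ be the curve of Lemma~\ref{lem:curve}, and let $\lambda'\ge c\lambda$ be the image of Lebesgue measure under it.
The measure $\mu=\sum_j\delta_{\ba_j}\otimes g_j''(\theta)d\theta$ satisfies $N_\mu=f$ on $K$ and $|\mu|\le C_f\lambda'$.
Thus $b=(d\mu/d\lambda')\circ w_1$ proves the claim for $k=1$.
\end{proof}

For $m\ge3$, the map $w_2$ cannot be made analytic, even if it may depend on $f$.
We prove this by comparing metric entropies, a method developed for superpositions of functions by Vitushkin and Kolmogorov (see~\cite{KT}).
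Let $\mathcal E$ be the Fr\'echet space of entire functions on $\mathbb C^m$ that are real on $\R^m$, with locally uniform convergence.

\begin{theorem}
\label{th:analytic}
For all $f\in\mathcal E$ outside a set of first category, no network with $k<m$ parameters and $w$ analytic near $[0,1]^k$ equals $f$ on any open set.
\end{theorem}

\begin{proof}
It suffices to treat one $k$ and one ball $U$ with rational center and radius, which we normalize to the unit ball.
Near the set $X$ in Eq~(\ref{eq:supp}), the map $w/|\ba|$ is analytic.
Covering $X$ by small cubes and rescaling them, we can write the network on $U$, for some integer $M$, as
\[
A(\bx)+\sum_{i=1}^M\int_{[-1,1]^k}\phi(\ba_i(\xi)\cdot\bx-\theta_i(\xi))\,d\nu_i(\xi).
\]
Here $w_i=(\ba_i,\theta_i)$ is holomorphic on the polydisk of radius $2$, with components bounded by $2$.
The measure $\nu_i$ is concentrated where $w_i\in S^{m-1}\times[-1,1]$, and $\|\nu_i\|$ and the coefficients of $A$ are bounded by $M$.
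The discrete units correspond to constant $w_i$.
We show that the set $\mathcal F_M\subset\mathcal E$ of functions having this form on $U$ is nowhere dense.

Put $\varpi(\bx)=(1-|\bx|^2)^{(m+1)/2}$ and $m_\beta(f)=\int_Uf\,\bx^\beta\varpi\,d\bx$ for $|\beta|\le n$, where $n\ge1$.
For $|\ba|=1$ and $|\theta|\le1$, integration over the slices $\ba\cdot\bx=t$ gives
\begin{multline*}
\int_U\phi(\ba\cdot\bx-\theta)(\bs\cdot\bx)^j\varpi\,d\bx\\
=\sum_{2l\le j}\binom j{2l}c_l(\bs\cdot\ba)^{j-2l}\big(\bs\cdot\bs-(\bs\cdot\ba)^2\big)^l\int_\theta^1(t-\theta)t^{j-2l}(1-t^2)^{m+l}dt ,
\end{multline*}
with constants $0<c_l\le c_0$.
The right side is a polynomial in $(\bs,\ba,\theta)$, bounded by $C^{j+1}$ on the complex polydisk of radius $3$.
Extracting the coefficient of $\bs^\beta$ by Cauchy's estimates, we find that $m_\beta$ of a unit is a polynomial $P_\beta(\ba,\theta)$ which, together with its gradient, is bounded by $C^n$ on the polydisk of radius $2$.
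For $f\in\mathcal F_M$ we have $m_\beta(f)=m_\beta(A)+\sum_i\int P_\beta\circ w_i\,d\nu_i$.

Fix an integer $B\ge1$.
Record the coefficients of $A$, the Taylor coefficients of each $w_i$ up to degree $Bn$, and the moments of each $\nu_i$ up to degree $Bn$, all to accuracy $2^{-Bn}$.
There are at most $\exp(C_Bn^{k+1})$ possible records.
On $[-1,1]^k$, the Taylor remainders of $w_i$ and of $P_\beta\circ w_i$ after degree $Bn$ are at most $C^n(2/3)^{Bn}$.
Replacing first $\nu_i$ and then $w_i$, we see that two functions with the same record satisfy
\begin{equation}
\label{eq:record}
\max_{|\beta|\le n}|m_\beta(f-\tilde f)|\le C_1^n(2/3)^{Bn},
\end{equation}
where $C_1$ is independent of $B$ and $n$.

Suppose that $f_0$ is an interior point of the closure of $\mathcal F_M$.
Let $\|P\|$ be the largest modulus of a coefficient of a real polynomial $P$.
For some $B_0$ and all $n$, the closure contains $f_0+P$ whenever $\deg P\le n$ and $\|P\|\le e^{-B_0n}$.
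A grid of mesh $e^{-(B_0+1)n}$ contains at least $\exp(n^{m+1}/m!)$ such polynomials.
Expansion in Legendre polynomials on a small cube centered at $0$ gives, for $\deg P\le n$,
\[
\|P\|^2\le C^n\int_UP^2\varpi\,d\bx\le C^n(n+1)^m\|P\|\max_{|\beta|\le n}|m_\beta(P)| .
\]
So the moment vectors of the grid points are separated by $C_2^{-n}$, with $C_2$ independent of $B$ and $n$.
Approximate each $f_0+P$ closely by an element of $\mathcal F_M$.
If $B$ is large enough, Eq~(\ref{eq:record}) forces these elements to have distinct records.
Then $n^{m+1}/m!\le C_Bn^{k+1}$ for all $n$, which is impossible for $k<m$.
\end{proof}

It remains to treat $C^\infty$ targets.
This case rests on the known principle that analytic singularities are seen by the hyperplanes conormal to them~\cite{BQ}.
We give a direct proof using the Gaussian wave packets of~\cite{Sj}.
Let $\be_1,\be_2,\dots$ be a sequence in which each point of a countable dense subset of $S^{m-1}$ occurs infinitely often, and consider the $C^\infty$ function
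\[
f_*(\bx)=\sum_{j\ge1}\exp(-2^{j/2})\cos(2^j\be_j\cdot\bx).
\]

\begin{theorem}
\label{th:smooth}
If $\mu$ represents $f_*$ on an open set $U$, then every hyperplane meeting $U$ is associated with a point of $\operatorname{supp}\mu$.
Hence a $k$-parameter network with $\alpha$-H\"older $w$, $0<\alpha\le1$, can equal $f_*$ on an open set only if $k\ge\alpha m$.
\end{theorem}

\begin{proof}
Suppose that a hyperplane is missed.
As the support is closed, there are $\bx_0\in U$ and $\be$ in the chosen dense set with $\pm(\be,\be\cdot\bx_0)\notin\operatorname{supp}\mu$.
By compactness, there is $\eta>0$ such that each $(\ba,\theta)\in\operatorname{supp}\mu$ satisfies (i) $|\theta-\ba\cdot\bx_0|\ge\eta$ or (ii) $|\be-(\ba\cdot\be)\ba|\ge\eta$.
For $t\ge1$, put
\[
\mathcal T_th=\Big(\frac t{2\pi}\Big)^{m/2}\int_{\R^m}h(\bx_0+\bz)\,e^{-it\be\cdot\bz-t|\bz|^2/2}d\bz .
\]
If $h$ is affine, then $\mathcal T_th=O(e^{-t/2})$.
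Therefore $\mathcal T_th$ decays exponentially whenever $h$ is affine near $\bx_0$ and has at most linear growth.
This applies to $f_*-N_\mu$, and uniformly to the units in case (i).
In case (ii), integration in the directions orthogonal to $\ba$ produces a factor at most $e^{-t\eta^2/2}$, and the remaining factor is uniformly bounded.
Hence $\mathcal T_tf_*=O(e^{-ct})$ for some $c>0$.

On the other hand, $|\mathcal T_te^{i\bs\cdot\bx}|=\exp(-|\bs-t\be|^2/(2t))$.
Take $t=2^j$ with $\be_j=\be$.
All frequencies of $f_*$ other than $t\be$ are at distance at least $t/2$ from it.
Thus $|\mathcal T_tf_*|\ge\frac12e^{-\sqrt t}-Ce^{-t/8}$ for arbitrarily large $t$, a contradiction.
In particular, $\operatorname{supp}\mu$ has Hausdorff dimension $m$, and Eq~(\ref{eq:supp}) gives $m\le k/\alpha$.
\end{proof}

\section*{Conclusions}

We have determined the number of parameters that a continuum one-hidden-layer ReLU network needs for analytic and for smooth targets.
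The failure of one parameter, proposed in~\cite{IFN}, holds for explicit entire functions on every open set, however the units are arranged along a curve of finite length.
This failure is sharp.
For analytic targets it is removed by any H\"older exponent below one, or by a second smooth parameter, in every input dimension.

The two-parameter weight map is not an immersion, since its direction rests on each of the intervals $I_j$.
The results also concern exact representation, and they do not assert that a discretization avoids the growth of the number of units with $m$.
Theorem~\ref{th:analytic} treats generic entire functions.
For $m\ge3$, we do not know whether the Gaussian itself needs $m$ parameters when the weight map is analytic.

\end{document}
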